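\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{axiom}{Axiom}
\newtheorem{example}{Example}

\begin{document}
\title{On unrestricted merging and splitting in multi-issue problems with crossed claims}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When one resource is rationed, only the proportional rule prevents claimants from gaining by merging or splitting. We prove the analogous theorem for several resources that claimants need jointly, as in problems with crossed claims. We let arbitrary claimants merge into one who holds the sum of their claim vectors. A merger or split is called profitable if it leaves the group more of every resource it claims, counting resources awarded to nobody. The constrained proportional awards rule is then the only rule with no profitable merger and no profitable split. Efficiency, symmetry, consistency, lower bounds and continuity are not assumed. We also obtain a maximal domain theorem. Under this rule no reorganization of a group's claims benefits all its unsatisfied members, and no rule has this property once claimants can declare a single further type with concave monotone preferences.
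\end{abstract}

\section{Introduction}\label{intro}

In a bankruptcy problem, a divisible resource falls short of the claims on it (O'Neill, 1982; Aumann and Maschler, 1985; see Thomson, 2019, for a survey). One of the strongest arguments for dividing it proportionally is strategic. Under any other rule, there are problems in which some claimants gain by merging or by splitting. This theorem was developed by O'Neill (1982), Chun (1988) and de Frutos (1999). Ju et al.\ (2007) extend it to claimants described by vectors, which covers the multi-issue problems of Calleja et al.\ (2005); see also Berganti\~nos et al.\ (2010). Similar axioms have been studied for financial networks (Cs\'oka and Herings, 2021; Calleja and Llerena, 2024) and for deleveraging rules (Schlegel and Mamageishvili, 2026). In all these models, awards are amounts of a single resource.

In problems with crossed claims (Acosta-Vega et al., 2022a) there are several resources, called issues, and the award of a claimant is charged to each of the issues that she requests. Acosta-Vega et al.\ (2022b, 2023) introduce the constrained proportional awards rule (CPA) for these problems, and Acosta-Vega et al.\ (2022c) study priority rules. The closest result to ours is that of Acosta-Vega et al.\ (2022b), who characterize CPA by five properties: Pareto efficiency, equal treatment of equals, guaranteed minimum award, consistency, and non-manipulability by splitting. They consider splits and mergers only among \emph{homologous} claimants, that is, claimants who request the same issues. Their non-manipulability axiom therefore yields proportionality for one issue, and the minimum guarantee and consistency determine how the issues are combined. This leaves open whether the strategic argument by itself selects a rule when there are several resources.

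We show that it does, once the restriction to homologous claimants is removed. A merged claimant holds the sum of the claims of her members, so her claim may differ across issues. A merger or split is \emph{profitable} if, after the other claimants are served, the group has access to more of every issue it claims than it received before. Our main results are the following.

\begin{itemize}
\item CPA is the only rule that admits no profitable merger and no profitable split (Theorem \ref{main}). Nothing else is assumed, not even efficiency. In particular, CPA is the only rule for crossed claims that has a non-manipulable extension to merged claims.
\item CPA also withstands every other reorganization of claims within a group (Theorem \ref{immune}). For the welfare version of this property, the model is a maximal domain. Claimants in the model need the issues in the proportions in which they claim them. If a single type with any other continuous, concave and monotone preference may be declared, then no rule has the property (Theorem \ref{maximal}).
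\end{itemize}

We show by examples that uniqueness fails if merged claims are not admitted, or if unassigned resources are not counted. For the original domain of crossed claims, we recover uniqueness with one more incentive property (Proposition \ref{mac}).

The procedure behind CPA is the progressive filling used for max-min fairness in networks (Bertsekas and Gallager, 1992). Related rules are known to resist misreports of Leontief preferences when the population and the entitlements are fixed (Ghodsi et al., 2011; Li and Xue, 2013; Parkes et al., 2015). Many rules have that property, whereas immunity to merging and splitting leaves only one. The short proof of Theorem \ref{immune} follows an idea from that literature. Theorem \ref{maximal} is in the tradition of the impossibility results on manipulation via endowments (Postlewaite, 1979), but it needs only one additional type, which may be chosen arbitrarily.

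Section \ref{model} sets out the model and Section \ref{rule} defines CPA for it. Section \ref{properties} introduces the axioms and verifies them for CPA. Section \ref{char} contains the characterization, and Section \ref{domain} the maximal domain theorem. Section \ref{conc} closes with open questions.

\section{Multi-issue problems with crossed and merged claims}\label{model}

Let $\mathcal I$ be a finite set of issues. Claimants are drawn from a countably infinite pool. For $v\in\mathbb R^{\mathcal I}_+$, let $\alpha(v)=\{i\in\mathcal I:v_i>0\}$. Inequalities, minima and maxima of vectors are taken coordinatewise.

A \emph{problem} is a triple $P=(N,e,c)$, where $N$ is a finite set of claimants, $e\in\mathbb R^{\mathcal I}_+$ lists the available amounts, and $c^j\in\mathbb R^{\mathcal I}_+\setminus\{0\}$ is the claim of $j\in N$. We say that $j$ \emph{claims} the issues in $\alpha(c^j)$. A \emph{feasible allocation} is a vector of \emph{rates} $r\in[0,1]^N$ such that
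\[
\sum_{j\in N}r_jc^j\le e .
\]
Claimant $j$ receives the bundle $y^j=r_jc^j$. For $S\subseteq N$ we write $c^S=\sum_{j\in S}c^j$ and $y^S=\sum_{j\in S}y^j$. Issue $i$ is \emph{exhausted} if $y^N_i=e_i$. An allocation is Pareto efficient if and only if every claimant with rate below $1$ claims an exhausted issue. A \emph{rule} on a set of problems selects a feasible allocation for each of them. It may depend on the names of the claimants.

A claim is \emph{crossed} if its positive coordinates are all equal. We write $\mathcal{MAC}$ for the set of problems in which every claim is crossed. This is the model of Acosta-Vega et al.\ (2022b), where the award of a claimant is her rate times that common value.

Two claims are \emph{parallel} if one is a positive multiple of the other. In $\mathcal{MAC}$ this means that the claimants are homologous. A sum of crossed claims that are not parallel need not be crossed. In fact, every claim is a sum of claims on single issues. Hence the set of all problems is the smallest extension of $\mathcal{MAC}$ in which any claimants can merge.

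Mergers and splits preserve the total claim. We therefore define the \emph{class} $\mathcal P(C,e)$ as the set of problems with available amounts $e$ and total claim $c^N=C$. We do not require that $e_i<C_i$ for every issue, as is often done. Theorem \ref{main} holds for each class separately, so it is also valid under that requirement.

\section{The constrained proportional awards rule for merged claims}\label{rule}

The \emph{level} of a problem in $\mathcal P(C,e)$, with $C\neq0$, is
\[
\lambda=\min\Big\{1,\ \min_{i\in\alpha(C)}\frac{e_i}{C_i}\Big\}.
\]
If $\lambda<1$, the issues in $T=\{i\in\alpha(C):e_i=\lambda C_i\}$ are called \emph{critical}. Both $\lambda$ and $T$ depend only on the class.

\begin{definition}\label{CPA}
The \emph{constrained proportional awards rule} is defined recursively. If $\lambda=1$, every claimant has rate $1$. Otherwise, the set $Y$ of those who claim a critical issue leaves with rate $\lambda$, and the remaining claimants, if any, divide $e-\lambda c^Y$ according to the same rule.
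\end{definition}

Each step reduces the number of claimed issues, so the procedure ends. The successive levels increase, because $e-\lambda c^Y-\lambda c^{N\setminus Y}=e-\lambda C$ is positive on every issue that is still claimed. On $\mathcal{MAC}$ this is the rule of Acosta-Vega et al.\ (2022b), and the levels are their cumulative proportions.

\begin{example}\label{ex}\normalfont
Let $e=(1,6)$, $c^1=(4,4)$ and $c^2=c^3=(0,4)$. The first level is $1/4$, and claimant 1 leaves with $(1,1)$. The second level is $5/8$, and claimants 2 and 3 receive $(0,5/2)$ each.
\end{example}

\section{Properties}\label{properties}

We first describe the operations available to a group.

\begin{definition}
A \emph{reorganization} of a nonempty group $S$ in a problem $P$ replaces $S$ by a set $\bar S$ of claimants with the same total claim. The \emph{outsiders} $O=N\setminus S$ keep their claims, and the members of $\bar S$ may have any names not in $O$. It is a \emph{split} if $|S|=1<|\bar S|$, and a \emph{merger} if $|S|>1=|\bar S|$.
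\end{definition}

Fix a rule, and let $y$ and $\bar y$ denote the bundles before and after a reorganization. Afterwards the group can use, up to its claim, whatever is not awarded to the outsiders:
\begin{equation}\label{b}
b=\min\{c^S,\ e-\bar y^O\}.
\end{equation}
The vector $e-\bar y^O$ is the estate of the group's reduced problem, familiar from the consistency axiom. By feasibility, $b\ge\bar y^{\bar S}$, with equality on the exhausted issues.

\begin{definition}
A reorganization is \emph{profitable} if $b_i>y^S_i$ for all $i\in\alpha(c^S)$, that is, if
\begin{equation}\label{prof}
y^S_i<c^S_i\quad\text{and}\quad y^S_i+\bar y^O_i<e_i\qquad\text{for all }i\in\alpha(c^S).
\end{equation}
\end{definition}

After a profitable reorganization, the group can raise the rate of every member who was not paid in full, without lowering any rate. The two axioms exclude this for splits and for mergers.

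\begin{axiom}[NMUS]
A rule satisfies \emph{non-manipulability by unrestricted splitting} if no split is profitable.
\end{axiom}

\begin{axiom}[NMUM]
A rule satisfies \emph{non-manipulability by unrestricted merging} if no merger is profitable.
\end{axiom}

For one fully distributed issue, these are the classical axioms. With several issues, they allow a group to gain in all the issues it claims but one. They also allow the rates of the outsiders to change.

CPA satisfies both axioms, and more. As in the proof of group strategy-proofness of Parkes et al.\ (2015), the idea is to look at the first step that involves the group.

\begin{theorem}\label{immune}
Under CPA, consider a reorganization of a group $S$ that is not paid in full. There are $t\in\alpha(c^S)$ and $\ell<1$ such that all members of $S$ who claim $t$ have rate $\ell$, and $b_t=y^S_t$. In particular, no reorganization is profitable, and CPA satisfies NMUS and NMUM.
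\end{theorem}

\begin{proof}
The problems before and after the reorganization have the same level $\lambda<1$ and the same critical issues. Suppose that some critical issue $t$ lies in $\alpha(c^S)$. Everyone who claims $t$ has rate $\lambda$ in both problems, so $e_t-\bar y^O_t=\lambda C_t-\lambda c^O_t=\lambda c^S_t=y^S_t$, as required. Otherwise, only outsiders leave in the first step, and they are the same in both problems. Removing them with their bundles changes neither $b$ nor $y^S$, and we conclude by induction on the number of steps.
\end{proof}

\section{Characterization}\label{char}

We now prove that NMUS and NMUM determine the rule. Two lemmas are needed. The first adapts the classical argument for one issue (de Frutos, 1999; Ju et al., 2007).

\begin{lemma}\label{parallel}
Let $R$ be a rule on $\mathcal P(C,e)$ that satisfies NMUS and NMUM.
\begin{enumerate}
\item[(a)] Every claimant with rate below $1$ claims an exhausted issue.
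\item[(b)] Claimants with parallel claims have the same rate. If a claimant is renamed, or is split into claimants with parallel claims, the new claimants have her former rate.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a set $O$ of outsiders and their claims, with $v=C-c^O\ne0$. A \emph{division} of $v$ is a set of claimants whose claims are parallel to $v$ and add up to $v$. Its total bundle is a multiple of $v$. A division with one member and a division with several members are obtained from each other by a split and a merger. If their total bundles differed, one of these operations would be profitable, since $b\ge\bar y^{\bar S}$. Therefore
\begin{equation}\label{div}
\text{given the outsiders, all divisions of $v$ receive the same total bundle.}
\end{equation}

(a) Suppose that $j$ has rate below $1$ and claims no exhausted issue. Split her into two halves. By \eqref{div} they receive $y^j$ in total, so merging back satisfies \eqref{prof}. This contradicts NMUM.

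(b) Let $j$ be a member of a division of $v$, with claim $sv$ and $0<s<1$. Apply \eqref{div} to the whole division, and to its other members with $j$ as an outsider. This shows that the bundle of $j$ does not depend on how $(1-s)v$ is divided. By \eqref{div} applied to $j$ alone, it does not depend on her name either. Write it as $g(s)v$. Merging two members of a division with three members gives $g(s+s')=g(s)+g(s')$ whenever $s+s'<1$. Since $g$ is nonnegative, it is linear. Thus all members of a division have the same rate, and by \eqref{div} this rate is the same for all divisions.
\end{proof}

The second lemma is the heart of the proof. The difficulty is that a rule might deter a manipulation by changing the rates of the outsiders. Starting from a violation, we construct a family of problems in which the relevant outsiders' rates cannot change. On that family the axioms reduce to a functional equation.

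\begin{lemma}\label{key}
Let $R$ be a rule on $\mathcal P(C,e)$ that satisfies NMUS and NMUM, and suppose that $\lambda<1$. In every problem of the class, everyone who claims a critical issue has rate $\lambda$.
\end{lemma}

\begin{proof}
Call a claimant \emph{low} if her rate is below $\lambda$, and \emph{high} if it is above $\lambda$. It suffices to show that no low claimant claims a critical issue, because feasibility for that issue then excludes high claimants too. Suppose the contrary.

\medskip\noindent
\emph{Step 1. An extremal choice.} Among all low claimants in all problems of the class, choose $j$ so that $B=\alpha(c^j)\cap T$ has the largest cardinality. Then $B\neq\varnothing$. Let $P_0$ be her problem, and let $Z$ be the set, possibly empty, of claimants in $P_0$ who claim an issue in $T\setminus B$. Put
\[
D=C-c^Z,\qquad \hat e=e-\lambda c^Z,\qquad J=\alpha(D).
\]
Then $J\cap T=B$. Since $\hat e-\lambda D=e-\lambda C$, we have
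\[
\hat e_i=\lambda D_i\ \text{ for }i\in B,\qquad \hat e_i>\lambda D_i\ \text{ for }i\in J\setminus B.
\]
In a problem of the class that contains $Z$ with these claims, say that $Z$ is \emph{settled} if all its members have rate $\lambda$. We show that
\begin{equation}\label{settled}
\text{if each issue in $B$ is claimed by a low claimant, then $Z$ is settled.}
\end{equation}
A merger of low claimants produces a low claimant, since otherwise $b\ge\lambda c^S$ and the merger is profitable. If a member of $Z$ were low, the low claimants together would claim all of $B$ and a further critical issue. Merging them, if there are several, would contradict the choice of $j$. So no member of $Z$ is low. Each member of $Z$ claims an issue in $T\setminus B$, and such an issue is claimed only within $Z$. Feasibility for these issues proves \eqref{settled}.

\medskip\noindent
\emph{Step 2. Regular problems.} Choose $\delta\in(0,1/2)$ so small that $\nu=\lambda/(1-\delta)+\delta$ satisfies
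\begin{equation}\label{nu}
\nu<1\quad\text{and}\quad \nu D_i<\hat e_i\ \text{ for }i\in J\setminus B.
\end{equation}
In $P_0$, split $j$ into three claimants with parallel claims, one of whom keeps the name $j$ and has claim $w=\frac\delta2c^j$. By Lemma \ref{parallel}, she is still low. We call the new problem $P_0$ again. Put $K=D-w$, so that $K\ge(1-\delta/2)D$ and $\alpha(K)=J$.

A problem is \emph{regular} if it consists of $Z$, of $j$ with claim $w$, and of a group $F$ with total claim $K$ such that:
\begin{itemize}
\item every member of $F$ claims all the issues in $B$;
\item one member of $F$, called \emph{large}, has a claim of at least $(1-\delta)D$.
\end{itemize}
In a regular problem, $Z$ is settled whenever some member of $F\cup\{j\}$ has a rate other than $\lambda$. Indeed, that member claims all of $B$. If she is low, \eqref{settled} applies directly. If she is high, feasibility requires a low claimant on each issue in $B$, and \eqref{settled} applies again.

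It follows that the large claimant has rate at most $\lambda/(1-\delta)<1$. Either her rate is $\lambda$, or $Z$ is settled and feasibility for an issue in $B$ gives the bound. The other claims in $F\cup\{j\}$ add up to at most $\delta D$. Hence $y^F+w\le\nu D$, and in every regular problem
\begin{equation}\label{room}
y^F_i<K_i\ \text{ for }i\in J,\qquad y^F_i+w_i<\hat e_i\ \text{ for }i\in J\setminus B.
\end{equation}

\medskip\noindent
\emph{Step 3. The rates of $Z$ and $j$ are constant.} Suppose that the whole group $F$ of a regular problem merges or splits, and that $j$ has a rate $\sigma<\lambda$ in the resulting problem, which need not be regular. By \eqref{settled}, $Z$ is settled there, so $e-\bar y^O=\hat e-\sigma w$. The operation is not profitable. By \eqref{prof} and \eqref{room}, there is $i\in B$ with
\begin{equation}\label{tight}
y^F_i\ge\hat e_i-\sigma w_i>\lambda K_i.
\end{equation}
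Thus some member of $F$ is high in the original problem, and $Z$ is settled in it. Feasibility for $i$ now gives $r_j\le\sigma$.

We apply this three times. Let $P_1$ be a regular problem with $|F|=1$, and let $\rho$ be the rate of $j$ in $P_1$. A split leads from $P_1$ to $P_0$, so $\rho<\lambda$. Let $Q$ be any regular problem with $|F|\ge2$. A merger leads from $Q$ to $P_1$, so the rate of $j$ in $Q$ is at most $\rho$. A split leads from $P_1$ to $Q$, so that rate is also at least $\rho$.

Put $f=\hat e-\rho w$. Using \eqref{tight} with $\sigma=\rho$, we conclude that in every regular problem with $|F|\ge2$,
\begin{equation}\label{const}
Z\text{ is settled},\quad r_j=\rho,\quad y^F\le f,\quad\text{and }y^F_i=f_i\text{ for some }i\in B.
\end{equation}

\medskip\noindent
\emph{Step 4. Reduction to one resource.} For $i\in B$ we have $f_i/K_i=\lambda+(\lambda-\rho)w_i/K_i$. Let $\mu$ be the least of these numbers, and let $B^*\subseteq B$ be the set where it is attained. Then $\lambda<\mu\le\lambda/(1-\delta)<1$. By \eqref{nu} and the definition of $B^*$, we have $\mu K_i<f_i$ for all $i\in J\setminus B^*$. Choose $\eta\in(0,\delta/2]$ such that
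\begin{equation}\label{eta}
\Big(\frac{\mu}{1-\eta}+\eta\Big)K_i<f_i\qquad\text{for all }i\in J\setminus B^*.
\end{equation}

Let $U$ be the set of claims $u$ such that $B\subseteq\alpha(u)\subseteq J$ and $u_i/K_i$ has the same value $h(u)$ for all $i\in B^*$. The set $U$ is closed under sums and positive multiples, and $h$ is positive and linear on it. Both $K$ and $w$ belong to $U$. Call $u\in U$ \emph{full} if $\alpha(u)=J$.

A \emph{test problem} is a regular problem in which $F$ consists of one or two \emph{small} claimants, whose claims lie in $U$ and add up to at most $\eta K$, and of a large claimant who holds the rest of $K$. Any such small claims define a test problem, because $(1-\eta)K\ge(1-\delta)D$. The large claim is a full element of $U$. For $S\subseteq F$, define the \emph{value} of $S$ as
\[
V(S)=\sum_{k\in S}r_k\,h(c^k),\qquad\text{so that }\ y^S_i=V(S)K_i\ \text{ for }i\in B^*.
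\]
By \eqref{const} on $B^*$, the large claimant has rate at most $\mu/(1-\eta)$. By \eqref{eta}, the issues in $J\setminus B^*$ are therefore not exhausted, and would not be even if the small claimants were paid in full. The equality in \eqref{const} must hold on $B^*$, and so
\begin{equation}\label{balance}
V(F)=\mu\quad\text{in every test problem.}
\end{equation}

Consider a merger or split of a group $S\subseteq F$ that leads from one test problem to another. On $J\setminus B^*$, the second inequality in \eqref{prof} holds by \eqref{eta}. On $B^*$, by \eqref{balance}, it holds exactly when the value of the group increases. The axioms thus give:
\begin{equation}\label{value}
\text{if }y^S_i<c^S_i\text{ for all }i\in\alpha(c^S),\text{ the value of the group does not increase.}
\end{equation}

\medskip\noindent
\emph{Step 5. The functional equation.} For $u\in U$ with $u\le\eta K$, let $G(u)$ be the value of a claimant with claim $u$ who is the only small claimant of a test problem. By Lemma \ref{parallel}(b) and \eqref{balance}, $G(u)$ does not depend on the names in $F$, and
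\[
G(sK)=\mu s\quad\text{for }0<s\le\eta .
\]
Clearly, $0\le G(u)\le h(u)$.

Take a test problem with two small claims $u$ and $v$. Merge the holder of $v$ with the large claimant. Statement \eqref{value} applies to this merger and to the reverse split, because a large claimant has a full claim and a rate below $1$. So the value of the group is unchanged, and by \eqref{balance} the holder of $u$ has value $G(u)$. In the same way, the holder of $v$ has value $G(v)$.

Next, split a small claimant with claim $u+v$ into $u$ and $v$. If she is not paid in full, \eqref{value} gives $G(u+v)\ge G(u)+G(v)$. If she is, the same inequality follows from $G\le h$. The reverse inequality follows from \eqref{value}, applied to the merger, whenever one of the two claimants has a full claim and a rate below $1$. It follows from $G\le h$ when both are paid in full. Consequently,
\begin{equation}\label{add}
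G(u+v)=G(u)+G(v)\quad\text{if $u$ and $v$ are full, or if $v$ is parallel to $K$.}
\end{equation}

Let $u$ be full, with $u\le\eta K/2$, and put $u'=\max\{u,h(u)K\}$. Let $0<\varepsilon\le\eta/2$, and let $a$ be either $u$ or $h(u)K$. The vector $u'-a+\varepsilon K$ is a full element of $U$ at which $h$ equals $\varepsilon$, and $u'+\varepsilon K\le\eta K$. By \eqref{add},
\[
0\le G(u'+\varepsilon K)-G(a)\le\varepsilon .
\]
Comparing the two choices of $a$ and letting $\varepsilon\to0$ gives $G(u)=G(h(u)K)=\mu h(u)$.

Finally, take $s>0$ with $s(w+K)\le\eta K/2$. The claim $s(w+K)$ is full, so \eqref{add} gives
\[
G(sw)=G(sw+sK)-G(sK)=\mu h(sw).
\]
Thus a small claimant with claim $sw$ has rate $\mu>\lambda$. But her claim is parallel to that of $j$, who is in the same problem and has rate $\rho<\lambda$. This contradicts Lemma \ref{parallel}(b).
\end{proof}

\begin{theorem}\label{main}
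On each class $\mathcal P(C,e)$, and hence on the set of all problems, CPA is the only rule that satisfies NMUS and NMUM.
\end{theorem}

\begin{proof}
CPA satisfies the axioms by Theorem \ref{immune}. Let $R$ satisfy them. We use induction on $|\alpha(C)|$, the case $C=0$ being empty. If $\lambda=1$, a claimant with rate below $1$ could not claim an exhausted issue, so all rates are $1$ by Lemma \ref{parallel}(a).

Suppose that $\lambda<1$. Fix a problem $P$, and let $Y$ be the set of its claimants who claim a critical issue. By Lemma \ref{key}, they have rate $\lambda$ in every problem of the class in which they appear with these claims. Define a rule $R'$ on $\mathcal P(C-c^Y,e-\lambda c^Y)$, with the names in $Y$ removed from the pool, by adding $Y$ to the problem and applying $R$. Since $Y$ always receives $\lambda c^Y$, the rule $R'$ is feasible, and a merger or split is profitable under $R'$ exactly when it is profitable under $R$. The vector $C-c^Y$ vanishes on $T$, so $R'$ is CPA by the induction hypothesis. By Definition \ref{CPA}, $R$ agrees with CPA at $P$.
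\end{proof}

The next result shows that both axioms are needed, and explains the conventions of the model.

\begin{proposition}\label{indep}
The following hold.
\begin{enumerate}
\item[(a)] NMUS and NMUM are logically independent.
\item[(b)] With at least two issues, no rule on the set of all problems excludes every reorganization with $b\ge y^S$ and $b\ne y^S$.
\item[(c)] If $b$ is replaced by $\bar y^{\bar S}$ in the definition of profitability, uniqueness fails, even among Pareto efficient rules.
\item[(d)] If rules are defined only on $\mathcal{MAC}$, and the axioms are imposed only within it, uniqueness fails.
\end{enumerate}
\end{proposition}

\begin{proof}
Each rule below coincides with CPA on the classes that are not mentioned.

(a) On classes with one claimed issue, the constrained equal awards rule satisfies only NMUM, and the constrained equal losses rule satisfies only NMUS (see Ju, 2003).

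(b) By Theorem \ref{main}, such a rule would be CPA. In Example \ref{ex}, claimants 1 and 2 receive $(1,7/2)$ together. By presenting the claims $(4,0)$ and $(0,8)$, they obtain $(1,4)$.

(c) Let $C=(2,1)$ and $e=(1,1)$. Give a claim $v$ the rate
\[
r(v,s)=\frac{s(v_1+v_2)}{v_1+sv_2},
\]
where $s\in(0,1)$ is chosen to exhaust issue 1. The rate is nondecreasing in $s$ and equals $1$ if $v_1=0$. The rule is efficient and differs from CPA. A group that does not claim issue 1 is paid in full. Let any other group reorganize, changing $s$ to $\bar s$. If $\bar s>s$, the outsiders receive no less of issue 1, so the group receives no more. If $\bar s\le s$, then with $p=(1,\bar s)$,
\[
p\cdot\bar y^{\bar S}=\bar s\,(c^S_1+c^S_2)=\sum_{j\in S}r(c^j,\bar s)\,p\cdot c^j\le p\cdot y^S.
\]
In neither case do the group's awards increase in every issue it claims.

(d) Let $C=(4,2)$ and $e=(1,1)$. Give rate $1/2$ to everyone who claims issue 2. As their claims are crossed, they use at most one unit of issue 1. Divide the rest of issue 1 proportionally among the others. A group that claims issue 2 always has $b_2=c^S_2/2=y^S_2$, and any other group has $b=y^S$. However, CPA gives rate $1/4$ to those who claim both issues.
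\end{proof}

The rule in (c) rewards claims on an issue that is not scarce. It escapes manipulation only because groups may not use the unassigned part of that issue. The rule in (d) favors claimants who request more issues. This suggests the following axiom for the original domain.

\begin{axiom}[NMA]
A rule on $\mathcal{MAC}$ satisfies \emph{non-manipulability by adding issues} if no claimant raises her rate by extending her crossed claim, with the same amount, to one more issue.
\end{axiom}

\begin{proposition}\label{mac}
On $\mathcal{MAC}$, with no scarcity requirement, CPA is the only rule that satisfies NMA together with NMUS and NMUM for operations within $\mathcal{MAC}$.
\end{proposition}

\begin{proof}
Let $P^+$ arise from $P$ when $j$ adds issue $i$. While $j$ is present and $i$ is not critical in $P^+$, the two CPA procedures coincide. If $i$ becomes critical while $j$ is present, she leaves $P^+$ at a level no higher than the current level in $P$. So CPA satisfies NMA. Moreover, her two rates are equal if she is paid in full in $P^+$, or if another of her issues is critical when she leaves $P^+$.

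Let $R$ satisfy the three axioms. The proof of Lemma \ref{parallel} stays within $\mathcal{MAC}$, so it applies. We use induction on $\sum_{j\in N}(|\alpha(c^j)|-1)$. Consider a claimant $j$ with at least two issues, and let $x_j$ be her CPA rate. If she splits into one claimant per issue, $R$ selects CPA by induction. The procedure is unchanged until the step at which $j$ left, so each part has rate at least $x_j$. By NMUS, $r_j\ge x_j$.

Now delete one of her issues, keeping one that is critical when she leaves if $x_j<1$. By the first paragraph and induction, $R$ gives her $x_j$ in the new problem. By NMA, $r_j\le x_j$.

Thus $R$ agrees with CPA for all claimants with several issues. By Lemma \ref{parallel}, both rules give those who claim only issue $i$ the largest common rate that remains feasible. This also covers the base of the induction.
\end{proof}

\section{A maximal domain}\label{domain}

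So far, a claimant has no use for the issues except in the proportions of her claim. We now ask whether a non-manipulable rule can accommodate any other preference.

A \emph{type} is a pair $(c,u)$, where $c$ is a claim and $u:[0,c]\to\mathbb R$ is continuous, concave and nondecreasing, with $u(sc)$ strictly increasing in $s\in[0,1]$. The type is \emph{complementary} if
\[
u(y)=u\Big(\min_{i\in\alpha(c)}\frac{y_i}{c_i}\;c\Big)\qquad\text{for all }y\in[0,c].
\]
Complementary types with the same claim have the same preferences, and we identify them. They are the claimants of the previous sections.

Let $\mathcal D$ be a set of types that contains all the complementary ones. A rule on $\mathcal D$ assigns, to each problem with types in $\mathcal D$, bundles $y^j\in[0,c^j]$ with $y^N\le e$. As before, a complementary claimant receives a multiple of her claim. In a reorganization, the new claimants may declare any types in $\mathcal D$ with total claim $c^S$, and $b$ is given by \eqref{b}. Claimant $j$ is \emph{satisfied} if $u^j(y^j)=u^j(c^j)$.

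The last axiom says that a group cannot improve the lot of all its unsatisfied members.

\begin{axiom}[NMR]
A rule on $\mathcal D$ satisfies \emph{non-manipulability by reorganization} if no group with an unsatisfied member can reorganize and then divide $b$ so that its unsatisfied members are strictly better off and the others remain satisfied.
\end{axiom}

\begin{theorem}\label{maximal}
Let $\mathcal D$ be a set of types that contains all the complementary ones. A rule on $\mathcal D$ that satisfies NMR exists if and only if every type in $\mathcal D$ is complementary. In that case, CPA is the only such rule.
\end{theorem}

\begin{proof}
By concavity, replacing $y^j$ by $y^j+\varepsilon(c^j-y^j)$ makes an unsatisfied claimant strictly better off and keeps a satisfied one satisfied. So NMR excludes every profitable reorganization of a group with an unsatisfied member. By Theorem \ref{main}, a rule that satisfies NMR is CPA on problems with only complementary types. Conversely, CPA satisfies NMR on those problems. The members who claim the issue $t$ of Theorem \ref{immune} are unsatisfied, and they cannot all receive more of $t$.

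Now suppose that $\mathcal D$ contains a type $\theta=(c,u)$ that is not complementary, and that a rule on $\mathcal D$ satisfies NMR. We use only the issues in $\alpha(c)$, and choose units so that $c=\mathbf 1=(1,\dots,1)$. There is a bundle $x$ with $u(x)>u((\min_ix_i)\mathbf 1)$, and by continuity we may take it to be interior. Number the issues so that $\lambda:=x_1=\min_ix_i$, and put $H(s)=u(\lambda,s,\dots,s)$. Then $H(\lambda)<H(1)$. Choose $\mu>\lambda$ so close to $\lambda$ that
\begin{equation}\label{H}
2\mu-\lambda<1\quad\text{and}\quad H(2\mu-\lambda)<H(1).
\end{equation}
Let $z=(\lambda,\mu,\dots,\mu)$. We consider problems with $C=n\mathbf 1$ and $e=nz$, where $n=4q$ is large. In particular, $n\lambda<n-1$ and $n\mu-1>(n-1)\lambda$.

\medskip\noindent
\emph{Step 1. If all claims equal $\mathbf 1$, everyone receives exactly $\lambda$ of issue 1.} Otherwise, some claimant $k$ receives less. Replace all the others by one complementary claimant with claim $(n-1)\mathbf 1$. By splitting back, this claimant would have access to more than $(n-1)\lambda$ of every issue. Her rate must therefore exceed $\lambda$.

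Split her into two complementary halves $l$ and $l'$, labeled so that $r_l\ge r_{l'}$. Merging back is not profitable, so $r_l>\lambda$. Feasibility gives $r_{l'}\le n\lambda/(n-1)<1$. Now let $k$ and $l'$ merge into a complementary claimant. All types are then complementary, so the rate of the outsider $l$ falls to $\lambda$. Since $l$ and $l'$ claim every issue and $l'$ is not paid in full, the merger satisfies \eqref{prof}. As $l'$ is unsatisfied, this contradicts NMR.

\medskip\noindent
\emph{Step 2. Choosing a group.} We use a standard fact: any $2p$ vectors in $[0,1]^d$ can be divided into two sets of size $p$ whose sums differ by at most $\sqrt{dp}$ in each coordinate. To see this, pair the vectors and separate each pair at random. The expected squared norm of the difference of the sums is at most $dp$.

Let $\bar P$ have $n$ claimants of type $\theta$, with bundles $\bar y^j$. By this fact, there is $A\subseteq N$ with $|A|=2q$ and
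\[
\bar y^{N\setminus A}\le2qz+o(q)\mathbf 1 .
\]
Let $P$ be the problem in which the members of $A$ are complementary instead, with the same claims, and denote its bundles by $y^j$. By Step 1, $y^A=2q\lambda\mathbf 1$, so $y^{N\setminus A}\le4qz-2q\lambda\mathbf 1$.

Apply the fact again, to the vectors $(y^j,\bar y^j)$ with $j\in N\setminus A$. This divides $N\setminus A$ into sets $M$ and $O$ of size $q$ such that
\begin{equation}\label{halves}
y^M\le q(2z-\lambda\mathbf 1)+o(q)\mathbf 1,\qquad \bar y^O\le qz+o(q)\mathbf 1 .
\end{equation}
In $P$, let the group $S=A\cup M$ reorganize by having all its members declare $\theta$. This leads to $\bar P$. By Step 1, $b_1=3q\lambda=y^S_1$. For $i\ne1$, \eqref{halves} gives
\[
y^S_i\le q(2\mu+\lambda)+o(q),\qquad b_i\ge3q\mu-o(q).
\]
For large $q$, the group therefore has a positive surplus of every issue except issue 1, and no deficit of issue 1.

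\medskip\noindent
\emph{Step 3. Sharing the surplus.} By concavity, \eqref{halves} and \eqref{H}, for large $q$ some $j\in M$ has
\[
u(y^j)\le u(y^M/q)\le H(2\mu-\lambda+o(1))<H(1).
\]
Move her bundle slightly toward $(\lambda,1,\dots,1)$. This uses none of issue 1, leaves a positive surplus of the other issues, and makes her strictly better off by concavity. By continuity, she can then give up a little of issue 1 and remain strictly better off. The group now has a positive surplus of every issue, so each other member can be moved slightly toward her claim. This contradicts NMR.
\end{proof}

\section{Conclusions}\label{conc}

With several resources there are many ways to give meaning to proportionality. When claimants need the resources jointly, may merge and split freely, and may use what is left unassigned, the classical strategic argument selects the constrained proportional awards rule. The five properties of Acosta-Vega et al.\ (2022b) then follow from non-manipulability alone. Theorem \ref{maximal} shows that joint use in the claimed proportions is essential, in the sense that no further concave monotone type can be added without losing immunity to reorganization.

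Some questions remain open. Our proof uses mergers and splits of arbitrary size and an unlimited pool of claimants. We do not know whether operations involving only two claimants suffice, or whether reallocations of claims within a fixed population do. It would also be interesting to determine which domains admit a non-manipulable rule when they do not contain all the complementary types.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Acosta-Vega, R.K., Algaba, E., S\'anchez-Soriano, J. (2022a). Multi-issue bankruptcy problems with crossed claims. \emph{Annals of Operations Research} 318.
\item Acosta-Vega, R.K., Algaba, E., S\'anchez-Soriano, J. (2022b). On proportionality in multi-issue problems with crossed claims. arXiv:2202.09877.
\item Acosta-Vega, R.K., Algaba, E., S\'anchez-Soriano, J. (2022c). On priority in multi-issue bankruptcy problems with crossed claims. arXiv:2205.00450.
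\item Acosta-Vega, R.K., Algaba, E., S\'anchez-Soriano, J. (2023). Design of water quality policies based on proportionality in multi-issue problems with crossed claims. \emph{European Journal of Operational Research} 311.
\item Aumann, R.J., Maschler, M. (1985). Game theoretic analysis of a bankruptcy problem from the Talmud. \emph{Journal of Economic Theory} 36.
\item Berganti\~nos, G., Lorenzo, L., Lorenzo-Freire, S. (2010). A characterization of the proportional rule in multi-issue allocation situations. \emph{Operations Research Letters} 38.
\item Bertsekas, D., Gallager, R. (1992). \emph{Data Networks}, 2nd edition. Prentice Hall.
\item Calleja, P., Borm, P., Hendrickx, R. (2005). Multi-issue allocation situations. \emph{European Journal of Operational Research} 164.
\item Calleja, P., Llerena, F. (2024). Proportional clearing mechanisms in financial systems: an axiomatic approach. \emph{Journal of Mathematical Economics} 111.
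\item Chun, Y. (1988). The proportional solution for rights problems. \emph{Mathematical Social Sciences} 15.
\item Cs\'oka, P., Herings, P.J.J. (2021). An axiomatization of the proportional rule in financial networks. \emph{Management Science} 67.
\item de Frutos, M.A. (1999). Coalitional manipulations in a bankruptcy problem. \emph{Review of Economic Design} 4.
\item Ghodsi, A., Zaharia, M., Hindman, B., Konwinski, A., Shenker, S., Stoica, I. (2011). Dominant resource fairness: fair allocation of multiple resource types. \emph{Proceedings of NSDI}.
\item Ju, B.-G. (2003). Manipulation via merging and splitting in claims problems. \emph{Review of Economic Design} 8.
\item Ju, B.-G., Miyagawa, E., Sakai, T. (2007). Non-manipulable division rules in claim problems and generalizations. \emph{Journal of Economic Theory} 132.
\item Li, J., Xue, J. (2013). Egalitarian division under Leontief preferences. \emph{Economic Theory} 54.
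\item O'Neill, B. (1982). A problem of rights arbitration from the Talmud. \emph{Mathematical Social Sciences} 2.
\item Parkes, D.C., Procaccia, A.D., Shah, N. (2015). Beyond dominant resource fairness: extensions, limitations, and indivisibilities. \emph{ACM Transactions on Economics and Computation} 3.
\item Postlewaite, A. (1979). Manipulation via endowments. \emph{Review of Economic Studies} 46.
\item Schlegel, C., Mamageishvili, A. (2026). Path-independent deleveraging rules. arXiv:2611.26623.
\item Thomson, W. (2019). \emph{How to Divide When There Isn't Enough}. Cambridge University Press.
\end{list}

\end{document}
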